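# A Short Proof That In-Context Learning Generalizes to the Span: A Sign-Symmetry Perspective

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In-context learning (ICL) lets a Transformer solve a new task from the examples in its prompt. Linear regression is the standard setting for asking how far that task may lie from those seen in training [1, 2]. Kwon, Xu, Yaras, Balzano and Qu [3] proved that single-layer linear attention, trained on a union of orthogonal subspaces, generalizes to unseen subspaces in their span. Their proof takes the optimal weights from Li et al. [4], who obtain them by reducing attention to preconditioned gradient descent and solving a matrix optimization problem. It then expands the test risk into traces, using a fourth-moment identity for Gaussian quadratic forms and a result on generalized Laplace distributions. Finally, it evaluates these traces through the principal angles.

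This work proves the same theorem, with the same constants, by an argument in which every moment calculation is scalar. Linear attention estimates each coordinate of the task vector by a linear combination of the entries of the prompt's Gram matrix. Two sign changes show that all entries but one can only add error. Training therefore amounts to minimizing a quadratic in one variable for each coordinate, and the same quadratic gives the test risk. The proof consists of two short lemmas and a substitution. It includes the determination of the optimal model, applies to every global minimizer, and uses no result from the literature.

## 2 Problem Setup and Theoretical Results

**Problem Setup.** Fix integers $K,r\ge1$ and $d\ge Kr$, and constants $\sigma,\epsilon\ge0$. Let $\mathbf u_1,\dots,\mathbf u_d$ be an orthonormal basis of $\mathbb R^d$. The $k$-th training subspace has basis $\mathbf U_{s,k}=[\mathbf u_{(k-1)r+1}\ \cdots\ \mathbf u_{kr}]$, and together these subspaces span $\mathcal V=\operatorname{span}(\mathbf u_1,\dots,\mathbf u_{Kr})$. A task vector $\mathbf w$ generates examples

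$$y_i=\mathbf w^\top\mathbf x_i+\eta_i,\qquad \mathbf x_i\sim\mathcal N(\mathbf 0,\mathbf I_d),\qquad \eta_i\sim\mathcal N(0,\sigma^2),\tag{1}$$

where the task vector, features and noise variables are all independent. Training prompts have $n\ge1$ labeled examples and task vector

$$\mathbf w\sim\frac1K\sum_{k=1}^K\mathcal N\big(\mathbf 0,\ \mathbf U_{s,k}\mathbf U_{s,k}^\top+\epsilon\mathbf I_d\big).\tag{2}$$

Test prompts have $m\ge1$ labeled examples and task vector

$$\widetilde{\mathbf w}\sim\mathcal N\big(\mathbf 0,\ \mathbf U_t\mathbf U_t^\top+\epsilon\mathbf I_d\big),\tag{3}$$

where $\mathbf U_t\in\mathbb R^{d\times r}$ has orthonormal columns. The model is the linear attention layer in Equation (5), with no restriction on its weights. The training loss and the test risk are its expected squared errors in predicting the next label under (2) and (3), respectively.

**Main Results.** The following statement contains all three forms of the span theorem in [3].

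**Theorem 1** (Test Risk in the Span)**.** *Suppose the columns of $\mathbf U_t$ lie in $\mathcal V$, and set $c=K(r+\sigma^2)+1$. The training loss attains its minimum, all global minimizers have the same test risk $R_\epsilon(m,n)$, and*

$$\lim_{\epsilon\to0}R_\epsilon(m,n)=R_0(m,n)=\sigma^2+\frac{rc\,(c+n^2/m)}{(n+c)^2}.\tag{4}$$

*In particular:*

*(i)* $\displaystyle\lim_{m,n\to\infty}\lim_{\epsilon\to0}R_\epsilon(m,n)=\sigma^2$.

*(ii) For every $\delta\in(0,r)$, if $m\ge n>rc/\delta-c$, then $\lim_{\epsilon\to0}R_\epsilon(m,n)<\sigma^2+\delta$.*

With $K=2$ and $\mathbf U_t=\cos(\theta)\mathbf U_{s,1}+\sin(\theta)\mathbf U_{s,2}$, parts (i) and (ii) are Theorems 1 and 2 of [3]. With $\mathbf U_t=\sum_k\alpha_k\mathbf U_{s,k}$ and $\sum_k\alpha_k^2=1$, part (ii) is Theorem 3 of [3].

The idea is as follows. In the basis $\mathbf u_1,\dots,\mathbf u_d$, the coordinate $w_j$ changes sign if we negate the $j$-th feature, and also if we negate the labels. The only entry of the Gram matrix that changes sign under both operations is the average of (feature $j$) $\times$ (label). The optimal model therefore estimates $w_j$ by a multiple of that entry. The multiple is the same for all coordinates in $\mathcal V$, so the position of the test subspace inside $\mathcal V$ is irrelevant. The complete proof is in Appendices F.1 and F.2.

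# Appendix

## A Background: Single-Layer Linear Attention Model

We use the model of [3]. A prompt of length $N$ consists of tokens $\mathbf z_i=(\mathbf x_i,y_i)\in\mathbb R^{d+1}$ for $i\le N$ and a query token $\mathbf z_q=(\mathbf x_{N+1},0)$. The prediction is

$$\widehat y_{N+1}=\mathbf z_q^\top\mathbf W_Q\mathbf W_K^\top\,\mathbf G\,\mathbf W_V\mathbf p,\qquad\text{where}\qquad \mathbf G=\frac1N\sum_{i=1}^N\mathbf z_i\mathbf z_i^\top.\tag{5}$$

The Gram matrix $\mathbf G$ is $\frac1N\mathbf Z_{\mathcal M}^\top\mathbf Z_{\mathcal M}$ in the notation of [3]. The weights are $\mathbf W_Q,\mathbf W_K,\mathbf W_V\in\mathbb R^{(d+1)\times(d+1)}$ and $\mathbf p\in\mathbb R^{d+1}$. They are chosen to minimize $\mathcal L=\mathbb E[(y_{n+1}-\widehat y_{n+1})^2]$ with $N=n$, and are then used unchanged with $N=m$.

## B Main Results

Two companions to Theorem 1 follow from the same calculation. Both are proved in Appendix F.3.

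### B.1 The Part of a Task Outside the Span Is Never Learned

Let $\mathbf P$ be the orthogonal projection onto $\mathcal V$.

**Proposition 1** (Arbitrary Test Subspace)**.** *For every $\mathbf U_t\in\mathbb R^{d\times r}$ with orthonormal columns,*

$$\lim_{m,n\to\infty}\lim_{\epsilon\to0}R_\epsilon(m,n)=\sigma^2+\|(\mathbf I_d-\mathbf P)\mathbf U_t\|_F^2.$$

*The limits in $m$ and $n$ may be taken jointly or in either order.*

For $K=1$, the last term is $\sum_i\sin^2(\theta_i)$, where the $\theta_i$ are the principal angles between the training and test subspaces. This recovers Propositions 1 and 2 of [3].

### B.2 A Shift Inside the Span Costs Nothing

Independence from the angle holds before any limit is taken.

**Proposition 2** (Test Risk Equals Training Loss)**.** *If the columns of $\mathbf U_t$ lie in $\mathcal V$, then for all $\epsilon\ge0$ and $m\ge n$,*

$$R_\epsilon(m,n)\le R_\epsilon(n,n)=\min\mathcal L.$$

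## C Discussion

The table shows what replaces each step of the original argument.

| Step | Proof in [3] | This proof |
|---|---|---|
| Optimal model | Matrix optimum imported from [4] and carried over to mixtures (Lemmas 2–4) | Two sign changes and a quadratic in one variable |
| Test risk | Trace expansion, Gaussian quartic identity, generalized Laplace law (Lemma 1) | The same quadratic, which needs only $\operatorname{Var}(x^2)=2$ for $x\sim\mathcal N(0,1)$ |
| Test subspace | Diagonalized matrix inverse (Lemma 5) and block traces in the angles | At $\epsilon=0$, the coordinate variances sum to $r$ |

No matrix is inverted, so the exactly low-rank case $\epsilon=0$ needs no separate treatment. As in [3], the result concerns global minimizers of the population loss for one linear attention layer. It does not address training dynamics, depth or softmax attention.

## D Related Work

**Optimal Weights for Linear Attention.** The closest arguments are those of Ahn et al. [5] and Mahankali et al. [6]. From [5] we take the device of splitting the loss by coordinates and treating each coordinate of the estimate as a linear function of the Gram matrix. Their single-layer theorem concerns noiseless labels and an isotropic Gaussian task vector. Mahankali et al. integrate out the query and discard terms of odd degree in the labels, as we do. They then use rotational invariance of the task distribution, which the mixture (2) lacks. Li et al. [4] also use vanishing odd moments to reduce attention to preconditioned gradient descent. They identify the two optimal predictors by strong convexity and solve for the preconditioning matrix.

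Sign symmetry is thus a familiar tool here. Our simplification is to pair the label sign change with the sign change of a single feature. This removes the unused blocks of the weights and the off-diagonal part of the preconditioner in one step, before any moment is computed. The scalar problem that remains is classical linear Bayes shrinkage, as in credibility theory [7].

**Distribution Shift in ICL.** The span theorem is due to Kwon et al. [3], and an expression equivalent to (4) appears in their proof. A follow-up [8] returns to it in a study of task diversity, and also considers training subspaces with a common intersection. For reduced parameterizations of linear attention, Wu et al. [9] analyze unequal training and test prompt lengths, and Letey et al. [10] analyze unequal training and test task covariances.

## E Additional Results

**Other Task Distributions.** Let the training distribution be any finite mixture, with positive weights, of centered Gaussians whose covariances are diagonal in one orthonormal basis and are not all zero. This covers unequal weights and the overlapping subspaces of [8]. Order the basis so that $\mathbb E[w_1^2]>0$. Both sign changes in the proof of Lemma 2 still preserve the distribution, and its support contains the line through $\mathbf u_1$. Hence Lemma 2 and Equation (10) hold with the same proofs, for any test task distribution with finite second moments.

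**Several Heads.** For a sum of heads of the form (5), each coordinate of the estimate is still linear in $\mathbf G$. The lower bound in the proof of Lemma 2 is therefore unchanged, and a single head attains it. All of our results hold for such models.

## F Deferred Proofs

### F.1 Supporting Results

We may assume that $\mathbf u_1,\dots,\mathbf u_d$ is the standard basis. Indeed, an orthogonal change of coordinates for the features and task vectors preserves (1) and multiplies all tokens by one orthogonal matrix. Multiplying $\mathbf W_Q,\mathbf W_K,\mathbf W_V$ on the left by that matrix leaves every prediction unchanged.

By (5), the prediction is $\mathbf x_{N+1}^\top\widehat{\mathbf w}$, where $\widehat{\mathbf w}$ consists of the first $d$ entries of $\mathbf W_Q\mathbf W_K^\top\mathbf G\mathbf W_V\mathbf p$. Each $\widehat w_j$ is a linear function of $\mathbf G$ whose coefficients depend only on the weights. The query and its noise are independent of $(\mathbf w,\mathbf G)$, so

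$$\mathbb E\big[(y_{N+1}-\widehat y_{N+1})^2\big]=\sigma^2+\sum_{j=1}^d\mathbb E\big[(\widehat w_j-w_j)^2\big].\tag{6}$$

For $j\le d$, write $h_j=G_{j,d+1}=\frac1N\sum_{i=1}^N x_{ij}y_i$.

**Lemma 1** (Risk of One Coordinate)**.** *For any task distribution with finite second moments, any prompt length $N$ and any $b\in\mathbb R$,*

$$\mathbb E\big[(bh_j-w_j)^2\big]=(1-b)^2\,\mathbb E[w_j^2]+\frac{b^2}{N}\Big(\mathbb E[w_j^2]+\mathbb E\|\mathbf w\|^2+\sigma^2\Big).\tag{7}$$

*Proof.* Condition on $\mathbf w$ and write $y_i=w_jx_{ij}+\rho_i$. Here $\rho_i$ is centered, is independent of $x_{ij}$, and has variance $\|\mathbf w\|^2-w_j^2+\sigma^2$. The two terms of $x_{ij}y_i=w_jx_{ij}^2+x_{ij}\rho_i$ are uncorrelated, and $\operatorname{Var}(x_{ij}^2)=2$. So $x_{ij}y_i$ has mean $w_j$ and variance $w_j^2+\|\mathbf w\|^2+\sigma^2$. The average $h_j$ has the same mean and $1/N$ times this variance. Add the squared bias and the variance of $bh_j$, and average over $\mathbf w$. $\square$

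For the training distribution, put $\lambda_j=\mathbb E[w_j^2]$ and $M=\mathbb E\|\mathbf w\|^2+\sigma^2>0$. With $N=n$, the right side of (7) is a strictly convex quadratic in $b$, with unique minimizer

$$a_j=\frac{n\lambda_j}{(n+1)\lambda_j+M}.\tag{8}$$

**Lemma 2** (The Optimal Model)**.** *The training loss attains its minimum. Every global minimizer satisfies $\widehat w_j=a_jh_j$ for all $j$, on every prompt of every length.*

*Proof.* For arbitrary weights, write $\widehat w_j=b_jh_j+e_j(\mathbf G)$, where $e_j$ is a linear combination of the entries $G_{kl}$ with $k\le l$ and $(k,l)\ne(j,d+1)$. Consider two sign changes.

- *Feature:* negate $w_j$ and every $x_{ij}$. The labels and the other features are unchanged.
- *Label:* negate $\mathbf w$ and every $\eta_i$. The labels are negated and the features are unchanged.

Both preserve the training distribution, since each component of (2) is a centered Gaussian with diagonal covariance. Both negate $b_jh_j-w_j$. Each entry $G_{kl}$ in $e_j$ omits feature $j$ or omits the label, so one of the two changes leaves it fixed. Hence $\mathbb E[(b_jh_j-w_j)G_{kl}]$ equals its own negative and is zero. By (6),

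$$\mathcal L=\sigma^2+\sum_{j=1}^d\mathbb E\big[(b_jh_j-w_j)^2\big]+\sum_{j=1}^d\mathbb E\big[e_j(\mathbf G)^2\big].\tag{9}$$

The weights $\mathbf W_Q=\operatorname{diag}(a_1,\dots,a_d,0)$, $\mathbf W_K=\mathbf W_V=\mathbf I_{d+1}$ and $\mathbf p=(0,\dots,0,1)^\top$ give $b_j=a_j$ and $e_j=0$. They minimize all terms of (9) at once. Every global minimizer must therefore have $b_j=a_j$, and $e_j(\mathbf G)=0$ almost surely in training.

It remains to show that the coefficients of $e_j$ vanish. By continuity, $e_j(\mathbf G)=0$ on the whole support of the training variables. For any $\mathbf v\in\mathbb R^d$ and $\tau\in\mathbb R$, this support contains the point with $\mathbf x_1=\dots=\mathbf x_n=\mathbf v$, $\mathbf w=\tau\mathbf u_1$ and zero noise. At that point $\mathbf G=\mathbf z\mathbf z^\top$ with $\mathbf z=(\mathbf v,\tau v_1)$. So the polynomial $\mathbf z\mapsto e_j(\mathbf z\mathbf z^\top)$ vanishes whenever the first coordinate of $\mathbf z$ is nonzero. Its coefficients, which are those of $e_j$, are then all zero. $\square$

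### F.2 Proof of Theorem 1

*Proof.* Put $t_j=\mathbb E[\widetilde w_j^2]$ and $M_t=\sum_jt_j+\sigma^2$. By Lemma 2, Equation (6) and Lemma 1 with $N=m$, every global minimizer has test risk

$$R_\epsilon(m,n)=\sigma^2+\sum_{j=1}^d\Big[(1-a_j)^2\,t_j+\frac{a_j^2}{m}\,(t_j+M_t)\Big].\tag{10}$$

The quantities $\lambda_j,t_j,M,M_t$ are affine in $\epsilon$, and the denominator in (8) is at least $r$. So (10) is continuous in $\epsilon\ge0$, and we may set $\epsilon=0$.

Then $M=M_t=r+\sigma^2$. For $j>Kr$ we have $\lambda_j=t_j=0$, and these terms vanish. For $j\le Kr$ we have $\lambda_j=1/K$, so $a_j=a:=n/(n+c)$, and these $t_j$ sum to $r$. Since $r+Kr(r+\sigma^2)=rc$,

$$R_0(m,n)-\sigma^2=(1-a)^2r+\frac{a^2rc}{m}=\frac{rc\,(c+n^2/m)}{(n+c)^2}.$$

This is (4). The right side is at most $rc^2/n^2+rc/m$, which gives (i). If $m\ge n$, it is at most $rc/(n+c)$, and this is less than $\delta$ exactly when $n>rc/\delta-c$. This gives (ii). $\square$

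### F.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Equation (10) and its continuity in $\epsilon$ hold for every $\mathbf U_t$. At $\epsilon=0$, we have $a_j=n/(n+c)\to1$ for $j\le Kr$, and $a_j=0$ otherwise. As $m,n\to\infty$, jointly or in either order, the sum in (10) tends to $\sum_{j>Kr}t_j=\|(\mathbf I_d-\mathbf P)\mathbf U_t\|_F^2$. $\square$

*Proof of Proposition 2.* The coefficient $a_j$ is constant on each of the blocks $j\le Kr$ and $j>Kr$. So (10) depends on the $t_j$ only through their two block sums, which are $r+Kr\epsilon$ and $(d-Kr)\epsilon$. The $\lambda_j$ have the same block sums. Replacing $t_j$ by $\lambda_j$ and taking $m=n$ turns (10) into the minimum training loss. Finally, (10) is nonincreasing in $m$. $\square$
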